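\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\hY}{\hat Y_r}
\newcommand{\DF}{R_{\mathrm{DF}}}
\newcommand{\UCF}{R_{\mathrm{U\text{-}CF}}}
\newcommand{\CEG}{R_{\mathrm{CEG}}}
\newcommand{\Cp}{C_{\mathrm{prop}}}
\newcommand{\E}{\mathbb E}

\title{Extremal Counterexamples to Capacity Expressions\\ for the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shiu disproved a proposed capacity formula for the relay channel with an example whose capacity $C$ exceeds a relaxation $C^*$ of the formula by at least $0.14$ bit. We determine the full range of the error of $C^*$, measured against the logarithm $L$ of the size of the relay output alphabet. Over all discrete memoryless relay channels, the closure of the set of pairs $(C/L,C^*/L)$ is exactly $\{(c,\rho):c\ge0,\ \psi(c)\le\rho\le c+1\}$, where $\psi(c)=c^2$ for $c\le1/2$ and $\psi(c)=c-1/4$ otherwise. We also obtain two sharp results for the combined decode-forward and compress-forward lower bound of Cover and El Gamal. Its worst-case value is $(1-o(1))C^2/L$ as $C/L\to0$, and no fixed multi-letter extension improves this leading term. Its worst-case additive loss is $(1-o(1))L$ as $L\to\infty$. The channels that approach these extremes have growing alphabets.
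\end{abstract}

\section{Introduction}

A relay channel \cite{van71} has a source, a destination, and a third node that helps them using its own past observations. Cover and El Gamal \cite{cov79} gave the cutset upper bound on its capacity, the decode-forward and compress-forward schemes, and a lower bound that combines partial decoding with compression.

Much is known about the accuracy of these bounds on particular channels. For Gaussian channels, compression comes within a constant of capacity \cite{adt11,zho11}, although linear relaying sometimes does better \cite{emz06}. The cutset bound can be loose \cite{ary09} and has been strengthened \cite{egn22}. For general discrete channels, Wydaeghe \cite{wyd27} reports a theorem of Peng that no algorithm approximates the capacity to within one bit. That statement rules out every computable formula, but it does not say how large the error of a given formula can be.

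Ponniah \cite{pon26} proposed that the capacity is the largest of a decode-forward rate and two compress-forward rates. Shiu \cite{shi26} refuted this. He bounded the proposed expression $\Cp$ by a simpler quantity, which we call $C^*$, and found a channel with $C^*<1.048$ and $C>1.188$. Partial decode-forward achieves the capacity of that channel, so the example leaves the Cover--El Gamal bound untouched.

We replace this single gap by bounds that hold for every relay channel, together with counterexamples that meet them. Let $L$ be the logarithm of the size of the relay output alphabet. Theorem~\ref{thm:range} identifies the closure of the set of pairs $(C/L,C^*/L)$. In particular, $-L\le C-C^*\le L/4$, and neither constant can be improved. Theorem~\ref{thm:square} shows that, as $C/L\to0$, the Cover--El Gamal bound always reaches $(1-o(1))C^2/L$ and sometimes reaches no more, even when applied to blocks of any fixed length. For $\Cp$ itself, under the conventions of Section~\ref{sec:model}, it determines the worst case within a factor $4+o(1)$. Theorem~\ref{thm:add} gives the largest additive loss of the Cover--El Gamal bound up to $O(\log L)$. All sharpness claims allow the alphabets to grow.

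In our main counterexample the relay observes the noise that corrupts the destination, as in the modulo-sum channel of Aleksic, Razaghi and Yu \cite{ary09}. Here the noise is one of several candidates, and a hash of the source symbol selects the one that is used. The relay can identify it by a short query at a later time, whereas a compressor must describe all the candidates. This is the contrast between one round and two rounds in the index problem of communication complexity; see \cite{knr99}. The lower bounds in Theorem~\ref{thm:square} rest on a converse (Lemma~\ref{lem:links}) that uses an auxiliary receiver, in the spirit of Gohari and Nair \cite{goh22}.

Section~\ref{sec:model} defines the expressions and states the results. Section~\ref{sec:examples} analyzes three families of counterexamples. Section~\ref{sec:bounds} proves the matching bounds and completes the proofs, and Section~\ref{sec:end} lists what remains open.

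\subsection*{Notation}
All alphabets are finite, and logarithms are binary. We write $X^n=(X_1,\dots,X_n)$ and $X_{\cJ}=(X_t)_{t\in\cJ}$. The symbol $\oplus$ denotes bitwise addition, $*$ an erasure, and $\delta_x$ the point mass at $x$.

\section{Relay Channel and Capacity Expressions}\label{sec:model}

A discrete memoryless relay channel $\cR$ is a kernel $p(y_r,y_d|x_s,x_r)$. The source maps a uniform message $M$ to $X_s^n$, the relay chooses $X_{rt}$ as a function of $Y_r^{t-1}$, and the destination estimates $M$ from $Y_d^n$. We write $C=C(\cR)$ for the capacity under vanishing average error, and $L=\log|\mathcal Y_r|$, where $|\mathcal Y_r|\ge2$. From \cite{cov79} we use
\begin{align}
C&\le\max_{p(x_s,x_r)}\min\{I(X_s;Y_r,Y_d|X_r),\,I(X_s,X_r;Y_d)\},\label{eq:cut}\\
C\ge\DF&:=\max_{p(x_s,x_r)}\min\{I(X_s;Y_r|X_r),\,I(X_s,X_r;Y_d)\}.\label{eq:df}
\end{align}

\paragraph{The proposed capacity.}
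Consider laws $p(x_s,x_r)p(y_r,y_d|x_s,x_r)p(\hat y_r|y_r,x_r)$. Let $I^*$ be the supremum of $I(X_s;\hY,Y_d|X_r)$ subject to $I(\hY;Y_r|X_r)\le I(\hY,X_r;Y_d)$. Subtracting $I(\hY;Y_d|X_r)$ turns this constraint into
\begin{equation}\label{eq:con}
I(\hY;Y_r|X_r,Y_d)\le I(X_r;Y_d).
\end{equation}
This is the relaxed problem of \cite[Section 3.3]{shi26}, and the quantity bounded there is
\[
C^*:=\max\{\DF,I^*\}.
\]
The uncoordinated rate $\UCF$ has the same objective, but requires independent inputs and $I(\hY;Y_r|X_r)\le I(X_r;Y_d)$. The expression $\Cp$ is the maximum of $\DF$, $\UCF$, and a coordinated rate that adds consistency conditions to the definition of $I^*$. All we use about it is
\begin{equation}\label{eq:sand}
\max\{\DF,\UCF\}\le\Cp\le C^*.
\end{equation}
We take the constraints to be weak inequalities and allow any finite alphabet for $\hY$. The original proposal has strict inequalities and takes $|\hat{\mathcal Y}_r|=|\mathcal X_r|$. Our upper bounds on $\Cp$ remain valid under those restrictions.

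\paragraph{The Cover--El Gamal bound.}
Theorem 7 of \cite{cov79} states that $C\ge\CEG$, where
\begin{equation}\label{eq:ceg}
\begin{split}
\CEG:=\sup\min\{&I(U;Y_r|V,X_r)+I(X_s;\hY,Y_d|U,X_r),\\
&I(X_s,X_r;Y_d)-I(\hY;Y_r|U,X_s,X_r,Y_d)\}.
\end{split}
\end{equation}
The supremum is over laws $p(v)p(u|v)p(x_s|u)p(x_r|v)p(y_r,y_d|x_s,x_r)p(\hat y_r|u,x_r,y_r)$ with
\begin{equation}\label{eq:cegcon}
I(\hY;Y_r|U,X_r,Y_d)\le I(X_r;Y_d|V).
\end{equation}
Under such a law, $V$ is independent of $(X_s,Y_r,Y_d,\hY)$ given $(U,X_r)$. Define the link capacities
\[
C_{sd}:=\max_{p(x_s,x_r)}I(X_s;Y_d|X_r),\qquad C_{rd}:=\max_{p(x_s,x_r)}I(X_r;Y_d|X_s).
\]
Each maximum is attained with the conditioning input constant. Constant auxiliaries give $\CEG\ge C_{sd}$ and $\UCF\ge C_{sd}$. The choice $(U,V)=(X_s,X_r)$ with $\hY$ constant gives $\CEG\ge\DF$.

\paragraph{Multi-letter extensions.}
One use of the channel $\cR^{(n)}$ consists of $n$ uses of $\cR$. Its source input is $x_s^n$. Its relay input is a tuple of maps $f_t:\mathcal Y_r^{t-1}\to\mathcal X_r$, $1\le t\le n$, which produce the symbols $X_{rt}=f_t(Y_r^{t-1})$. Its outputs are $Y_r^n$ and $Y_d^n$. The relay may thus adapt within a block, and $\CEG(\cR^{(n)})/n$ is a lower bound on $C(\cR)$.

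\medskip
The results involve the function
\[
\psi(c):=c-\max_{0\le\lambda\le c}(\lambda-\lambda^2)=
\begin{cases}c^2,&0\le c\le1/2,\\ c-1/4,&c\ge1/2.\end{cases}
\]

\begin{theorem}\label{thm:range}
Every relay channel satisfies $L\,\psi(C/L)\le C^*\le C+L$. Moreover, as $\cR$ ranges over all relay channels, the closure of the set of pairs $(C/L,C^*/L)$ is
\[
\{(c,\rho):\ c\ge0,\ \psi(c)\le\rho\le c+1\}.
\]
\end{theorem}

\begin{theorem}\label{thm:square}
(a) Every relay channel satisfies
\[
\CEG\ge\Bigl(1-4\sqrt{C/L}\Bigr)\frac{C^2}{L},\qquad
\Cp\ge\Bigl(1-4\sqrt{C/L}\Bigr)\frac{C^2}{4L}.
\]
(b) For each $c>0$ there is a sequence of channels $\cR$ along which $C/L\to c$ and, for every fixed $n\ge1$,
\[
\limsup\frac{\max\{\CEG(\cR^{(n)}),\,C^*(\cR^{(n)})\}}{nL}\le\psi(c).
\]
\end{theorem}

\begin{theorem}\label{thm:add}
Every relay channel satisfies $C-\CEG\le L$. For every integer $L\ge5$ there is a channel with $\log|\mathcal Y_r|=L$ and $C-\CEG\ge L-2\log L-25$.
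\end{theorem}

Without a bound on $L$, no approximate relation between $C$ and $C^*$ survives.

\begin{corollary}\label{cor:dense}
The pairs $(C,C^*)$ are dense in $[0,\infty)^2$. For every $\varepsilon>0$ there is a relay channel with $C\ge1/\varepsilon$ and $\max\{\Cp,\CEG\}\le\varepsilon$.
\end{corollary}

\section{Counterexamples and Proofs}\label{sec:examples}

\subsection{The Relay Channel $\cR_1$}

Fix integers $i\ge0$ and $1\le j\le k$, and put $\alpha=i/k$ and $\lambda=j/k$. Let $m\ge2$ and $D\ge1$ be integers, and set
\[
\ell=m^3,\qquad a=i\ell,\qquad r=j\ell.
\]
In the analysis of $\cR_1$, constants in $O(\cdot)$ depend only on $i,j,k$.

Choose an indexed family $\mathcal H$ of $rm^4$ functions $\{0,1\}^r\to\mathbb Z_k$ such that any two distinct words collide under at most a fraction $1/k+m^{-2}$ of the functions. Such a family exists. Indeed, for independent uniformly random functions, Hoeffding's inequality shows that a given pair fails with probability at most $e^{-2r}$, and there are fewer than $4^r$ pairs.

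A \emph{key} is a tuple $K=(K(u))_{u\in\mathbb Z_k}$ of $\ell$-bit blocks. Its \emph{window} at $u\in\mathbb Z_k$ is the $r$-bit word
\[
K[u]=(K(u),K(u+1),\dots,K(u+j-1)).
\]
The channel $\cR_1$ is defined as follows.
\begin{itemize}
\item The source input consists of $A\in\{0,1\}^r$, $B\in\{0,1\}^a$, and a list $(S_1,\dots,S_D)$ of $r$-bit words.
\item The relay input consists of $W\in\{0,1\}^r$ and $m$ queries $(d_q,g_q)\in\{1,\dots,D\}\times\mathcal H$.
\item At each use the channel independently draws a uniform key $K$, a uniform member $h$ of $\mathcal H$, and a flag $F\sim\mathrm{Bern}(1/m)$.
\end{itemize}
The outputs are
\[
Y_d=(B,Z,W,F),\qquad Y_r=(K,h,T),
\]
where
\[
Z=A\oplus K[h(A)],\qquad
T=\begin{cases}(g_q(S_{d_q}))_{q=1}^m,&F=1,\\ *,&F=0.\end{cases}
\]
The pair $(Z,F)$ is independent of the inputs, and
\begin{equation}\label{eq:L}
L=k\ell+\log(rm^4)+\log(k^m+1)=k\ell+O(m).
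\end{equation}
On average one query is answered per use. The answers come in rare bursts, so a short block usually contains none.

\subsection{Capacity of $\cR_1$}

For Corollary~\ref{cor:dense} we also need an erased version of a channel. Given $\theta\in(0,1]$, let $\theta\cR$ act as $\cR$ with probability $\theta$, and otherwise replace both outputs by a new erasure symbol. The erasures are independent of everything else. For $\theta=1$ this is $\cR$.

\begin{lemma}\label{lem:cap}
With $i,j,k,m,\theta$ fixed, $C(\theta\cR_1)\to\theta(a+r)$ as $D\to\infty$.
\end{lemma}

\begin{proof}
Since $(Z,F)$ is independent of the inputs, $I(X_s,X_r;Y_d)\le\theta(a+r)$. The upper bound follows from \eqref{eq:cut}.

For achievability, use $\nu+2$ frames of length $D$. A codeword specifies the pairs $(A_t,B_t)$ in the first $\nu$ frames. Throughout frame $f+1$, the source's list holds the $D$ words $A_t$ of frame $f$. During that frame the relay goes in order through the unerased times $t$ of frame $f$ and asks for $h_t(A_t)$. It asks $m$ queries at a time and moves on whenever it receives an answer. During frame $f+2$ it sends as $W$, in the same order, the windows $K_t[h_t(A_t)]$ that it has identified, repeating a window if the use was erased. Unused input fields are arbitrary.

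The destination sees the erasures and the flags, so it can follow this schedule. Each window it receives reveals the corresponding $A_t$. Let $N_f$ count the unerased uses in frame $f$, and let $N_f'$ count those among them with $F=1$. The destination recovers $(A_t,B_t)$ at
\[
Q_f=\min\{N_f,\ mN'_{f+1},\ N_{f+2}\}
\]
times of frame $f$, and these times do not depend on the codeword. The $Q_f$ are bounded, identically distributed, and independent at distance three or more. Hence $\nu^{-1}\sum_fQ_f\to\E Q_1$ in probability as $\nu\to\infty$.

Draw all codeword symbols independently and uniformly. Given the recovered times, a wrong codeword matches all recovered pairs with probability $2^{-(a+r)\sum_fQ_f}$. By the union bound, every rate below $(a+r)\E Q_1/D$ is achievable. Finally, the law of large numbers and bounded convergence give $\E Q_1/D\to\theta$ as $D\to\infty$.
\end{proof}

\subsection{The Capacity Expressions on $\cR_1$}

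We bound $C^*$ and $\CEG$ together. For any channel, let $\bar R$ be the supremum of
\begin{equation}\label{eq:env}
I(U;Y_r|X_r)+I(X_s;\hY,Y_d|U,X_r)
\end{equation}
over laws $p(u,x_s,x_r)p(y_r,y_d|x_s,x_r)p(\hat y_r|u,x_r,y_r)$ satisfying
\begin{equation}\label{eq:envcon}
I(\hY;Y_r|U,X_r,Y_d)\le I(U,X_r;Y_d).
\end{equation}
Then
\begin{equation}\label{eq:dom}
\max\{C^*,\CEG\}\le\bar R.
\end{equation}
For $I^*$, take $U$ constant. For $\DF$, take $U=X_s$ and $\hY$ constant. For $\CEG$, use $(U,V)$ as the auxiliary, and note that $I(U;Y_r|V,X_r)\le I(U,V;Y_r|X_r)$ and $I(X_r;Y_d|V)\le I(U,V,X_r;Y_d)$.

The hash of $A$ is nearly uniform only if the law of $A$ has no large atoms. The next lemma removes such atoms at small cost. It is an elementary relative of the density-restoring partitions of \cite{gpw17}.

\begin{lemma}\label{lem:split}
Let $A^n$ be a random vector on a finite set and let $0<p<1$. There is a function $E$ of $A^n$ with $H(E)\le n/p$ such that, given any value of $E$, each $A_t$ either is constant or has all atoms smaller than $p$.
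\end{lemma}

\begin{proof}
While some nonconstant $A_t$ has a value $v$ of conditional probability at least $p$, choose such a pair $(t,v)$ by a fixed rule, ask whether $A_t=v$, and condition on the answer. Either answer shrinks the support, so the process stops. Let $E$ be the string of answers.

Each positive answer makes a new coordinate constant, so there are at most $n$ of them. Each question has a positive answer with conditional probability at least $p$. The expected number of questions is therefore at most $n/p$. The possible strings form a prefix-free binary code, so their expected length bounds $H(E)$.
\end{proof}

We also use Shearer's inequality \cite{cgfs86} in the following form. If a random index set $\mathcal S$ is independent of $(\xi^N,\Psi)$ and contains each index with probability at least $\mu$, then
\begin{equation}\label{eq:shearer}
H(\xi_{\mathcal S}|\Psi,\mathcal S)\ge\mu H(\xi^N|\Psi).
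\end{equation}
This follows by averaging $H(\xi_S|\Psi)\ge\sum_{u\in S}H(\xi_u|\xi^{u-1},\Psi)$ over the values $S$ of $\mathcal S$.

\begin{lemma}\label{lem:main}
For all $n\ge1$, $m\ge2$ and $D\ge1$,
\[
\frac1n\bar R(\cR_1^{(n)})\le a+\lambda r+O(nm^2).
\]
\end{lemma}

\begin{proof}
Fix a law for $\cR_1^{(n)}$ that satisfies \eqref{eq:envcon}. Let $G$ consist of $U$ and the relay input of $\cR_1^{(n)}$, and put
\[
\Omega=(X_s^n,K^n,h^n,F^n),\qquad \Theta=(\hY,Y_d^n).
\]
The triple $(K^n,h^n,F^n)$ is independent of $(G,X_s^n)$, and both outputs are functions of $(G,\Omega)$. The first term of \eqref{eq:env} is therefore at most $H(T^n)=O(nm)$. It remains to bound $I(X_s^n;\Theta|G)$.

\emph{Step 1: the constraint.} The variable $\hY$ depends on $(G,\Omega)$ only through $(G,Y_r^n)$. So \eqref{eq:envcon} gives
\[
I(\Omega;\Theta|G)=H(Y_d^n|G)+I(\hY;Y_r^n|G,Y_d^n)\le H(Y_d^n)\le n(a+2r+1).
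\]
Apply Lemma~\ref{lem:split} with $p=m^{-2}$ to the law of $A^n$ given each value of $G$. This defines a function $E$ of $(G,A^n)$ with $H(E|G)\le nm^2$. Let $\Gamma=(G,E,h^n,F^n)$. Since $\Gamma$ is a function of $(G,\Omega)$, the chain rule gives
\begin{equation}\label{eq:budget}
I(\Omega;\Theta|\Gamma)\le n(a+2r+1).
\end{equation}
Since $(h^n,F^n)$ is independent of $(G,X_s^n)$, we also have
\begin{equation}\label{eq:genie}
I(X_s^n;\Theta|G)\le I(X_s^n;\Theta|\Gamma)+nm^2.
\end{equation}

\emph{Step 2: the hashes.} Given $\Gamma=\gamma$, let $\cJ$ be the set of times at which $A_t$ is not constant. For $t\in\cJ$, let $P_t$ be the conditional law of $h_t(A_t)$. Let $\Delta(\gamma)$ be the sum over $t\in\cJ$ of the total variation distances between $P_t$ and the uniform law on $\mathbb Z_k$.

We bound $\Delta$ by the collision argument of the leftover hash lemma \cite{ill89}. The set $\cJ$ and the conditional law of $A^n$ depend only on $(G,E)$. Fix $(G,E)$ and $t\in\cJ$, and average over $h_t$. Two independent copies of $A_t$ coincide with probability less than $m^{-2}$, so $\E\sum_uP_t(u)^2\le1/k+2m^{-2}$. Equivalently, $\E\sum_u(P_t(u)-1/k)^2\le2m^{-2}$. By the Cauchy--Schwarz inequality,
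\begin{equation}\label{eq:delta}
\E\,\Delta(\Gamma)\le n\sqrt k/m.
\end{equation}

\emph{Step 3: a block without answers.} Fix a value $\gamma$ in which all flags are zero. Everything in this step is conditional on $\Gamma=\gamma$. Now $K^n$ is uniform and independent of $X_s^n$. The variables $Y_r^n$, $W^n$ and $Z_{\cJ^c}$ are functions of $K^n$. Hence, with $\Psi=(\hY,W^n,Z_{\cJ^c})$, the pair $(K^n,\Psi)$ is independent of $X_s^n$. Also $\Theta$ is equivalent to $(\Psi,B^n,Z_{\cJ})$. Put
\[
x=I(K_{\cJ};\Psi),\qquad y=H(B^n,Z_{\cJ}|\Psi)\le na+|\cJ|r.
\]
The component $Z_{\cJ^c}$ of $\Psi$ consists of $(n-|\cJ|)r$ uniform bits and is independent of $K_{\cJ}$. Therefore
\begin{align}
I(\Omega;\Theta)=I(K^n;\Psi)+y
&\ge H(Z_{\cJ^c})+I(K_{\cJ};\Psi|Z_{\cJ^c})+y\notag\\
&=(n-|\cJ|)r+x+y.\label{eq:xy}
\end{align}

Given $X_s^n$, knowing $Z_{\cJ}$ is the same as knowing the windows $K_t[h_t(A_t)]$ for $t\in\cJ$. Each block of $K_t$ lies in $j$ of its $k$ windows, so it is selected with probability at least $\lambda-\Delta$. The selection is independent of $(K_{\cJ},\Psi)$. By \eqref{eq:shearer} and $\lambda k\ell=r$,
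\[
H(Z_{\cJ}|\Psi,X_s^n)\ge(\lambda-\Delta)(|\cJ|k\ell-x)\ge|\cJ|r-\lambda x-nk\ell\Delta.
\]
Consequently,
\begin{align}
I(X_s^n;\Theta)&=y-H(Z_{\cJ}|\Psi,X_s^n)\notag\\
&\le\lambda(x+y)+(1-\lambda)y-|\cJ|r+nk\ell\Delta\notag\\
&\le\lambda I(\Omega;\Theta)+(1-\lambda)na-\lambda nr+nk\ell\Delta.\label{eq:point}
\end{align}
The last line uses \eqref{eq:xy} and the bound on $y$. The terms in $|\cJ|$ cancel.

\emph{Step 4: averaging.} Some flag equals one with probability at most $n/m$. For every $\gamma$, the left side of \eqref{eq:point} is at most $n\log(|\mathcal Y_r||\mathcal Y_d|)=O(n\ell)$, and the right side is at least $-nr$. So \eqref{eq:point} holds for these exceptional $\gamma$ after adding $O(n\ell)$. Averaging over $\gamma$ and using \eqref{eq:budget} and \eqref{eq:delta},
\begin{align*}
I(X_s^n;\Theta|\Gamma)&\le\lambda n(a+2r+1)+(1-\lambda)na-\lambda nr+O(n^2\ell/m)\\
&=n(a+\lambda r)+O(n^2m^2).
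\end{align*}
The lemma follows from \eqref{eq:genie}.
\end{proof}

\subsection{A Channel on Which $C^*$ Is Too Large}

The definition of $I^*$ allows correlated inputs even when the two senders cannot create the correlation in any useful way. The channel $\cR_2$ exploits this.

Fix integers $a\ge0$, $L\ge1$ and $0\le w\le L$. The source input is $(A,B,S)$, whose components have $w$, $a$ and $w+1$ bits. The relay input $X_r$ has $w+1$ bits. The relay output $Y_r$ is a fresh uniform $L$-bit word. Let $K$ be its first $w$ bits. The destination receives
\[
Y_d=(B,\,A\oplus K,\,\Phi),\qquad
\Phi=\begin{cases}S,&S=X_r,\\ *,&S\ne X_r.\end{cases}
\]

\begin{lemma}\label{lem:over}
We have $a+w\le C^*(\cR_2)\le a+w+1$, and $\theta a\le C(\theta\cR_2)\le\theta(a+2)$ for $0<\theta\le1$.
\end{lemma}

\begin{proof}
Let $A,B,S$ be independent and uniform, and take $X_r=S$ and $\hY=K$. The left side of \eqref{eq:con} is $w$, the right side is $w+1$, and the objective is $a+w$. Conversely, $\Phi$ takes at most two values given $X_r$, so $C^*\le\max I(X_s;Y_r,Y_d|X_r)\le a+w+1$.

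The component $B$ supports the rate $\theta a$. In any code, $Y_r^n$ is independent of the message, so $X_{st}$ and $X_{rt}$ are independent for each $t$. For independent inputs, the Cauchy--Schwarz inequality gives $\sum_{\phi\ne*}\sqrt{\Pr(\Phi=\phi)}\le1$. By Jensen's inequality,
\[
H(\Phi)\le2\log\sum_\phi\sqrt{\Pr(\Phi=\phi)}\le2.
\]
Since $A\oplus K$ is independent of the inputs,
\[
I(M;Y_d^n)\le\sum_tI(X_{st},X_{rt};Y_{dt})\le n\theta(a+2).
\]
Fano's inequality completes the proof.
\end{proof}

\subsection{A Channel with a Large Additive Loss}

Fix $\ell\ge4$. For $b,w\in\mathbb F_{2^\ell}$, let $\sigma(b,w)$ be the first four bits of the product $bw$ in a fixed basis over $\mathbb F_2$. In the channel $\cR_3$, the source input is $(A,B,B')\in\mathbb F_{2^\ell}^3$. The relay input is $(W,W',T)\in\mathbb F_{2^\ell}^2\times\{0,1\}^4$. With $K$ a fresh uniform field element, the outputs are
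\[
Y_r=(K,\sigma(B',W')),\qquad Y_d=(A\oplus K,\Phi),\qquad
\Phi=\begin{cases}(B,W),&T=\sigma(B,W),\\ *,&\text{otherwise}.\end{cases}
\]
Thus $L=\ell+4$.

\begin{lemma}\label{lem:add}
We have $C(\cR_3)\ge2\ell$ and $\CEG(\cR_3)\le\ell+2\log(2\ell+1)+19$.
\end{lemma}

\begin{proof}
Let the source set $B'_t=B_{t+1}$. Let the relay set $W'_t=K_{t-1}$ and $W_t=K_{t-2}$, and let $T_t$ be the tag it received at time $t-1$. For $t\ge3$ this tag is $\sigma(B_t,K_{t-2})$. The destination then learns $B_t$ and $K_{t-2}$, and hence $A_{t-2}$. The rate tends to $2\ell$.

Now take a law admissible in \eqref{eq:ceg}. Since $K$ is independent of $(U,V,X_r)$, we have $I(U;Y_r|V,X_r)\le4$. Data processing, \eqref{eq:cegcon}, and the independence of $U$ and $X_r$ given $V$ yield
\begin{align*}
I(X_s;\hY,Y_d|U,X_r)&\le I(X_s;Y_d|U,V,X_r)+I(X_r;Y_d|V)\\
&\le I(X_s,X_r;Y_d|U,V)\le H(\Phi|U,V)\le4+H(\Phi|U,V,T).
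\end{align*}
The third inequality holds because $A\oplus K$ is independent of $(U,V,X_s,X_r)$.

Condition on $(U,V,T)$. Then $B$ and $W$ are independent. Divide the values of $B$ into the classes $\{b:2^{-u-1}<\Pr(B=b)\le2^{-u}\}$, $0\le u<2\ell$, and a residual class, whose probability is at most $2^{-\ell}$. Do the same for $W$. Revealing both classes costs at most $2\log(2\ell+1)$ bits. The cases with a residual class contribute at most $2^{1-\ell}(2\ell+1)\le3$ to the entropy of $\Phi$.

Condition further on two other classes $\mathcal B$ and $\mathcal W$. It suffices to show that $H(\Phi)\le\ell+8$. This is clear if $|\mathcal B||\mathcal W|\le2^{\ell+8}$. Otherwise we use Lindsey's lemma, as in the two-source extractor of \cite{cho88}. For each nonzero linear functional $\chi$ on $\mathbb F_2^4$, the matrix $((-1)^{\chi(\sigma(b,w))})_{b,w}$ has orthogonal rows and operator norm $2^{\ell/2}$. Its sum over $\mathcal B\times\mathcal W$ is thus at most $(2^\ell|\mathcal B||\mathcal W|)^{1/2}$ in absolute value. By Fourier expansion, the fraction of pairs in $\mathcal B\times\mathcal W$ with $\sigma(b,w)=T$ is at most
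\[
\frac1{16}+\Bigl(\frac{2^\ell}{|\mathcal B||\mathcal W|}\Bigr)^{1/2}\le\frac18.
\]
Each pair has conditional probability at most $4/(|\mathcal B||\mathcal W|)$. So $\Pr(\Phi\ne*)\le1/2$ and $H(\Phi)\le1+\ell$.
\end{proof}

\section{Matching Bounds and Proofs of the Theorems}\label{sec:bounds}

\subsection{Range of the Relaxed Expression}

\begin{lemma}\label{lem:erase}
For any channel, any input law, and $0\le d\le\min\{I(X_r;Y_d),I(X_s;Y_r|X_r,Y_d)\}$,
\[
I^*\ge I(X_s;Y_d|X_r)+d^2/L.
\]
\end{lemma}

\begin{proof}
Note that $d\le L$. Using an independent coin, let $\hY=Y_r$ with probability $d/L$, and let $\hY$ be a new erasure symbol otherwise. The left side of \eqref{eq:con} is at most $d$. The objective equals $I(X_s;Y_d|X_r)+(d/L)I(X_s;Y_r|X_r,Y_d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
We have $\DF\le C$ and $I^*\le\max I(X_s;Y_r,Y_d|X_r)\le C_{sd}+L\le C+L$. For the lower bound, take a law attaining \eqref{eq:cut} and put $d=\max\{0,C-I(X_s;Y_d|X_r)\}$. Both terms in \eqref{eq:cut} are at least $C$, so the chain rule shows that $d$ is admissible in Lemma~\ref{lem:erase}. Since $d\le C$,
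\[
C^*\ge C-d+d^2/L\ge L\,\psi(C/L).
\]

We next approach every point with $\psi(c)\le\rho\le c$. On $\cR_1$ with independent uniform inputs, $I(X_s;Y_d|X_r)=a$ and $I(X_r;Y_d)=r$. The word $A$ is uniform given $(X_r,Y_d)$, and it has at most $k$ possible values given $(K,Z)$. So for large $m$, Lemma~\ref{lem:erase} applies with $d=r-\log k$. With \eqref{eq:L}, \eqref{eq:dom} and Lemma~\ref{lem:main}, this gives, uniformly in $D$,
\begin{equation}\label{eq:two}
a+\lambda r-O(m)\le C^*(\cR_1)\le\bar R(\cR_1)\le a+\lambda r+O(m^2).
\end{equation}
Let $m\to\infty$, and for each $m$ use Lemma~\ref{lem:cap} to choose $D$ with $|C(\cR_1)-a-r|\le1$. Then
\[
(C/L,\,C^*/L)\to(\alpha+\lambda,\ \alpha+\lambda^2).
\]
All rational $\alpha\ge0$ and $\lambda\in(0,1]$ occur, so the closure contains this point for all real $\alpha\ge0$ and $\lambda\in[0,1]$. Given $\psi(c)\le\rho\le c$, choose $\lambda\in[0,\min\{c,1/2\}]$ with $\lambda-\lambda^2=c-\rho$, and put $\alpha=c-\lambda$. The point is then $(c,\rho)$.

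Finally, let $c\le\rho\le c+1$. Take $\cR_2$ with $a=\lfloor cL\rfloor$ and $w=\lfloor(\rho-c)L\rfloor$, and let $L\to\infty$ in Lemma~\ref{lem:over}.
\end{proof}

\subsection{Worst Case of the Achievable Rates}

Lemma~\ref{lem:erase} uses correlated inputs, so it does not bound $\CEG$ or $\UCF$. For these rates we need the relay to be able to transmit without coordinating with the source. The next lemma shows that it can do so at a rate close to $C$ whenever direct transmission and decode-forward are both poor.

\begin{lemma}\label{lem:links}
For every relay channel and every $\tau\in(0,1]$,
\[
C\le(1+\tau)\bigl(C_{sd}+C_{rd}+\DF/\tau\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $C>\DF$. Take codes of rate $R\in(\DF,C)$ with vanishing error, and let $(X_s,X_r)$ have the time-averaged input law of the code of length $n$. Fano's inequality, the chain rule and concavity give
\begin{gather*}
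R-o(1)\le I(X_s,X_r;Y_d),\\
I(M;Y_r^n)\le\sum_tI(X_{st};Y_{rt}|X_{rt})\le nI(X_s;Y_r|X_r).
\end{gather*}
For large $n$, the first line and \eqref{eq:df} force $I(X_s;Y_r|X_r)\le\DF$. Hence
\begin{equation}\label{eq:dep}
I(M;X_r^n)\le n\DF.
\end{equation}

Write $X_t=(X_{st},X_{rt})$. After the transmission has ended, pass each $X_t$ through an independent copy of $p(y_d|x_s,x_r)$ and erase the result with probability $1-\tau$. Call the outcome $\tilde Y_t$. Unlike the noise in $Y_d^n$, the noise in $\tilde Y^n$ is independent of all inputs. Given $X_t$, the three variables $Y_{dt}$, $\tilde Y_t$ and $(M,Y_d^{t-1},\tilde Y^{t-1})$ are independent. Also
$I(X_t;\tilde Y_t|\tilde Y^{t-1})=\tau I(X_t;Y_{dt}|\tilde Y^{t-1})$. Therefore
\begin{align*}
I(M;Y_d^n)&\le\sum_tI(M;Y_{dt},\tilde Y_t|Y_d^{t-1},\tilde Y^{t-1})
\le\sum_tI(X_t;Y_{dt},\tilde Y_t|\tilde Y^{t-1})\\
&\le(1+1/\tau)\sum_tI(X_t;\tilde Y_t|\tilde Y^{t-1})
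=(1+1/\tau)\,I(M,X_r^n;\tilde Y^n).
\end{align*}
The equality uses $H(\tilde Y^n|M,X_r^n)=\sum_tH(\tilde Y_t|X_t)$. The same identity and \eqref{eq:dep} give
\begin{align*}
I(M,X_r^n;\tilde Y^n)&\le I(M;X_r^n)+I(M;\tilde Y^n|X_r^n)+I(X_r^n;\tilde Y^n|M)\\
&\le n\DF+\sum_tI(X_{st};\tilde Y_t|X_{rt})+\sum_tI(X_{rt};\tilde Y_t|X_{st})\\
&\le n(\DF+\tau C_{sd}+\tau C_{rd}).
\end{align*}
Apply Fano's inequality, and let $n\to\infty$ and then $R\to C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
(a) Put $s=\sqrt{C/L}$. The claims are trivial unless $0<s<1/4$. Both $\CEG$ and $\Cp$ are at least $\max\{\DF,C_{sd}\}$, so we may assume that this maximum is below $C^2/L=s^2C$. Lemma~\ref{lem:links} with $\tau=s$ gives
\[
C_{rd}\ge\Bigl(\frac1{1+s}-s-s^2\Bigr)C\ge(1-3s)C.
\]
Let the letter $x_s^0$ and the relay input law $P_r$ attain $C_{rd}$. By \eqref{eq:cut}, there are a letter $x_r^0$ and a source input law $P_s$ with $I(X_s;Y_r,Y_d|X_r=x_r^0)\ge C$. Put $\pi=(1-4s)s^2$.

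For $\CEG$, let $U=V\sim\mathrm{Bern}(\pi)$. When $U=1$, take $X_s\sim P_s$, $X_r=x_r^0$ and $\hY=Y_r$. When $U=0$, take $X_s=x_s^0$, $X_r\sim P_r$ and $\hY$ constant. Constraint \eqref{eq:cegcon} holds because $\pi\le s$, so that
\[
\pi L=(1-4s)C\le(1-\pi)C_{rd}.
\]
Next, we have
\begin{align*}
I(X_s,X_r;Y_d)&\ge I(X_r;Y_d|U)+I(X_s;Y_d|U,X_r),\\
I(\hY;Y_r|U,X_s,X_r,Y_d)&=I(\hY;Y_r|U,X_r,Y_d)-I(X_s;\hY|U,X_r,Y_d).
\end{align*}
By \eqref{eq:cegcon}, the second term of \eqref{eq:ceg} is thus at least the first. The first is at least $\pi C=(1-4s)C^2/L$.

For $\UCF$, take independent inputs $X_s\sim\frac12P_s+\frac12\delta_{x_s^0}$ and $X_r\sim s^2\delta_{x_r^0}+(1-s^2)P_r$. By concavity of mutual information,
\begin{align*}
I(X_r;Y_d)&\ge I(X_r;Y_d|X_s)-I(X_s;Y_d|X_r)\\
&\ge\tfrac12(1-s^2)(1-3s)C-s^2C\ge\tfrac12(1-4s)C=\pi L/2.
\end{align*}
Use an independent coin to select an event of probability $\pi/2$ inside $\{X_r=x_r^0\}$. Let $\hY=Y_r$ on this event, and let $\hY$ be a new erasure symbol elsewhere. Then $I(\hY;Y_r|X_r)\le\pi L/2$, so the law is feasible. Concavity also gives $I(X_s;Y_r,Y_d|X_r=x_r^0)\ge C/2$. Hence $\UCF\ge\pi C/4$, and \eqref{eq:sand} proves the claim.

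(b) For each positive integer $\nu$, choose rationals $\lambda\in(0,1]$ and $\alpha\ge0$ within $1/\nu$ of $\min\{c,1/2\}$ and $c-\min\{c,1/2\}$, respectively. By \eqref{eq:L} and Lemmas~\ref{lem:cap} and~\ref{lem:main}, we can take $m$ and then $D$ so large that
\[
\Bigl|\frac{C(\cR_1)}L-\alpha-\lambda\Bigr|\le\frac1\nu,\qquad
\frac{\bar R(\cR_1^{(n)})}{nL}\le\alpha+\lambda^2+\frac n\nu\quad\text{for all }n.
\]
As $\nu\to\infty$, we have $\alpha+\lambda\to c$ and $\alpha+\lambda^2\to\psi(c)$. Now apply \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
By \eqref{eq:cut}, $C\le C_{sd}+L\le\CEG+L$. The second claim is trivial for $L<8$. For $L\ge8$, Lemma~\ref{lem:add} with $\ell=L-4$ gives $C-\CEG\ge L-23-2\log(2L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
In $\theta\cR$, the erasure is independent of the inputs and can be read from either output. Hence each mutual information in the definitions of $\DF$, $I^*$ (with constraint \eqref{eq:con}) and $\bar R$ is $\theta$ times its value on $\cR$. It follows that $C^*(\theta\cR)=\theta C^*(\cR)$ and $\bar R(\theta\cR)=\theta\bar R(\cR)$.

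Let $0<y<x$ with $y/x$ rational. Take $\theta\cR_1$ with $i=0$, $\lambda=y/x$ and $\theta=x/r$. Let $m\to\infty$, with $D$ large enough for each $m$. By Lemma~\ref{lem:cap} and \eqref{eq:two}, the capacity tends to $x$, while $C^*$ and $\bar R$ tend to $y$. With \eqref{eq:sand} and \eqref{eq:dom}, this proves the second claim and density below the diagonal. For $0<x<y$, take $\theta\cR_2$ with $\theta=1/\nu$, $a=\lfloor\nu x\rfloor$ and $w=L=\lfloor\nu(y-x)\rfloor$. Lemma~\ref{lem:over} gives $(C,C^*)\to(x,y)$ as $\nu\to\infty$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

In the example of \cite{shi26}, the proposed formula fails because it omits partial decoding. On $\cR_1$ the relay learns a negligible fraction of the message, and partial decoding does not close the gap. The little that the relay learns tells it which part of an earlier observation to forward. Theorem~\ref{thm:range} shows that this one mechanism accounts for the largest possible shortfall of $C^*$ at every value of $C/L$.

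Three questions remain open. First, Theorems~\ref{thm:square} and~\ref{thm:add} give the leading term near zero and the largest additive gap for the pairs $(C/L,\CEG/L)$, but not their whole boundary. Second, Lemma~\ref{lem:over} shows that the relaxation $C^*$ can exceed the capacity; we make no such claim for the coordinated rate of \cite{pon26} with its extra conditions. Third, our extremal channels have growing alphabets. For a binary relay output, \cite{shi26} and Theorem~\ref{thm:range} place the supremum of $C-C^*$ between $0.1415$ and $0.25$, and its exact value is unknown.

\begin{thebibliography}{99}

\bibitem{van71} E. C. van der Meulen, ``Three-terminal communication channels,'' \emph{Adv. Appl. Probab.}, vol. 3, 1971.

\bibitem{cov79} T. M. Cover and A. El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{adt11} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

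\bibitem{zho11} L. Zhou and W. Yu, ``Capacity of the Gaussian relay channel with correlated noises to within a constant gap,'' arXiv:1110.4999, 2011.

\bibitem{emz06} A. El Gamal, M. Mohseni, and S. Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{ary09} M. Aleksic, P. Razaghi, and W. Yu, ``Capacity of a class of modulo-sum relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{egn22} A. El Gamal, A. Gohari, and C. Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{wyd27} R. Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{pon26} J. Ponniah, ``The capacity of the relay channel,'' arXiv:2609.15709, 2026.

\bibitem{shi26} C. H. M. Shiu, ``Counterexample to a proposed capacity characterization of the relay channel,'' arXiv:2609.18727, 2026.

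\bibitem{knr99} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol. 8, 1999.

\bibitem{goh22} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{gpw17} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. IEEE FOCS}, 2017.

\bibitem{cgfs86} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol. 43, 1986.

\bibitem{ill89} R. Impagliazzo, L. A. Levin, and M. Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.

\bibitem{cho88} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol. 17, 1988.

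\end{thebibliography}
\end{document}
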